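\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{An Invariance Principle and Sharp Moment Majorization\\ for Bounded Matrix Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Q$ be a multilinear polynomial of degree at most $d$ with $n\times n$ matrix coefficients, bounded by $1$ in operator norm on $\{-1,1\}^m$, whose influences are at most $\tau$. We evaluate $Q$ at independent isotropic, phase-invariant $p\times p$ random matrices, such as Haar-rotated ones, for any $p\geq n$. We prove that the $2K^{th}$ moment of the result equals that of a single Gaussian matrix, up to an error $O(\tau+\frac np\sqrt\tau)$. The constant depends only on $K$, $d$ and a bound on the $2K^{th}$ moments of the inputs. Both terms of the error are needed when $K=2$.

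As a consequence, Heilman's moment majorization principle holds for all $p\geq n$, with a dimension-free error and an optimal multiplicative constant. For fourth moments this constant is $1+n/p$. Applications to convex test functions and to the Marchenko--Pastur law are given.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{A noncommutative invariance theorem}

A function from $\{-1,1\}^m$ to the $n\times n$ complex matrices has a Fourier expansion, and once the variables in each monomial are put in order, matrices can be substituted for them. This paper determines the moments of the resulting random matrix when the function is bounded, has low degree and has small influences. For scalar functions and scalar inputs, questions of this kind are answered by the invariance principle of Mossel, O'Donnell and Oleszkiewicz \cite{MOO}.

Let $d\geq1$ and $p\geq n$. We consider polynomials
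$$Q(X_1,\ldots,X_m)=\sum_{S\subseteq[m]\colon|S|\leq d}A_SX_S,\qquad A_S\in M_n(\C),$$
where $[m]=\{1,\ldots,m\}$ and $X_S$ is the product of the $X_i$, $i\in S$, in increasing order. To substitute $p\times p$ matrices, we pad each coefficient with zero columns and obtain the $n\times p$ matrix
$$Q^\iota\{X_i\}=\sum_S\begin{pmatrix}A_S&0\end{pmatrix}X_S.$$
Write $|A|=(AA^*)^{1/2}$ and $\tr=\frac1n\Tr$, let $\|A\|$ be the operator norm, and let $b_1,\ldots,b_m$ be independent uniform signs. Define
$$\Sigma=\sum_SA_SA_S^*,\qquad\Sigma_+=\sum_{S\neq\emptyset}A_SA_S^*,\qquad\cI_j=\sum_{S\ni j}A_SA_S^*,\qquad\tau=\max_j\|\cI_j\|.$$
We call $Q$ \emph{bounded} if $\|Q(\sigma)\|\leq1$ for all $\sigma\in\{-1,1\}^m$. In that case $\Sigma=\E|Q\{b_i\}|^2\leq I$.

Heilman \cite[Theorem 1.1]{Hei} considered inputs $X_i=(G_i\otimes I)H_i$. Here the $G_i$ are i.i.d.\ centered $n\times n$ matrices with $\E G_iG_i^*=I$ and $\|\E(G_iG_i^*)^2\|\leq c_2$, and the $H_i$ are independent $p\times p$ Haar unitaries. His majorization theorem states that, for bounded $Q$,
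\begin{equation}\label{old}
\E\tr|Q^\iota\{X_i\}|^4\leq\E\tr|Q\{b_i\}|^4+8(8c_2)^{4d}n^4\tau_{\Tr}^{1/4}+O_{m,n}(p^{-1/2}),
\end{equation}
where $\tau_{\Tr}=\max_j\Tr\cI_j\geq\tau$. (His $Q^\iota$ also has $p-n$ zero rows, which do not affect the trace.) A version for higher even moments is \cite[Theorem 3.9]{Hei}.

Inequality \eqref{old} is one-sided, and it requires $p$ to be large in terms of the number of variables. The factor $n^4$ is a further restriction. Every bounded $Q$ satisfies $\|\Sigma_+\|^2\leq C^dn\tau$ (Corollary \ref{cor:gram}), so at fixed degree the error in \eqref{old} is small only when $Q$ is nearly constant. We remove these three limitations, for the following class of inputs.

\begin{definition}\label{def:adm}
A random $p\times p$ complex matrix $X$ is \emph{admissible} if $\sqrt{-1}\,X$ has the same law as $X$, and
\begin{equation}\label{iso}
\E X_{ab}\overline{X_{a'b'}}=p^{-1}\delta_{aa'}\delta_{bb'}\qquad\text{for all }a,b,a',b'\in[p].
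\end{equation}
Throughout the paper, $X_1,\ldots,X_m$ are independent admissible matrices, not necessarily with the same law, and $c_K\geq1$ is a finite upper bound for $\max_j\|\E(X_jX_j^*)^K\|$.
\end{definition}

\begin{example}
The inputs $(G_i\otimes I)H_i$ of \cite{Hei} are admissible, with the same $c_2$. So are Haar unitaries, and uniformly random permutation matrices whose nonzero entries are multiplied by independent uniform fourth roots of unity. In these two cases $c_K=1$. A \emph{Ginibre matrix}, by which we mean a matrix with $p$ columns and i.i.d.\ circular complex Gaussian entries of variance $1/p$, is admissible when it is square.
\end{example}

Let $\Gamma$ be an $n\times p$ Ginibre matrix. The \emph{Gaussian model} of $Q$ is
$$Z_Q=\begin{pmatrix}A_\emptyset&0\end{pmatrix}+\Sigma_+^{1/2}\,\Gamma .$$
It has degree one, whatever the degree of $Q$.

\begin{theorem}[\textbf{Noncommutative Invariance Principle}]\label{thm:inv}
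For each integer $K\geq2$ there is a constant $C_K$, depending only on $K$, with the following property. If $Q$ is bounded and of degree at most $d$, $p\geq n$, and $X_1,\ldots,X_m$ are independent and admissible, then
$$\Big|\E\tr|Q^\iota\{X_i\}|^{2K}-\E\tr|Z_Q|^{2K}\Big|\leq C_K^d\Big(c_K^d\,\tau+\frac np\sqrt\tau\Big).$$
\end{theorem}

It is observed in \cite{Hei} that the moments under matrix inputs need not be close to the moments under Boolean inputs. Theorem \ref{thm:inv} identifies what they are close to. It also gives the exact loss in the Boolean comparison. Let $\mu_K(n,p)=\E\tr|\Gamma|^{2K}$. By Section \ref{sec:wick},
\begin{equation}\label{mu}
\mu_2(n,p)=1+\frac np,\qquad\mu_K(n,p)\leq\prod_{k=1}^{K-1}\Big(1+\frac{kn}p\Big).
\end{equation}

\begin{theorem}[\textbf{Sharp Moment Majorization}]\label{thm:maj}
Under the hypotheses of Theorem \ref{thm:inv},
$$\E\tr|Q^\iota\{X_i\}|^{2K}\leq\mu_K(n,p)\,\E\tr|Q\{b_i\}|^{2K}+C_K^d\Big(c_K^d\,\tau+\frac np\sqrt\tau\Big).$$
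\end{theorem}

The theorem applies when $p=n$, and the factor for fourth moments is then $2$. By \eqref{mu}, it also gives majorization with factor $1$ and error $C_K^d(c_K^d\tau+n/p)$, after enlarging $C_K$. For fourth moments we have an explicit bound of the latter type, under a weaker hypothesis on $Q$.

\begin{theorem}[\textbf{Explicit Fourth Moment Majorization}]\label{thm:four}
Let $Q$ have degree at most $d$ and satisfy $\Sigma\leq I$. Let $p\geq n$, and let $X_1,\ldots,X_m$ be independent and admissible. Set
$$\theta=(c_2^d-1)\tau,\qquad\delta=\theta+n(1+\theta)\big((1+1/p)^{2d}-1\big).$$
Then $\E\tr(|Q^\iota\{X_i\}|^2-\Sigma)^2\leq\delta$, and consequently
$$\E\tr|Q^\iota\{X_i\}|^4\leq\E\tr|Q\{b_i\}|^4+\delta.$$
\end{theorem}

Since $(1+1/p)^{2d}-1\leq4^d/p$ and $\tau\leq\min(1,\tau_{\Tr})$, Theorem \ref{thm:four} implies \eqref{old}.

\begin{remark}
The examples in Section \ref{sec:opt} show the following.
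\begin{itemize}
\item The factor $\mu_K(n,p)$ is attained, with no error term, for arbitrarily small $\tau$ and every rational ratio $n/p\leq 1$. So factor $1$, with an error tending to zero, is possible in general only if $n/p\to0$.
\item For $K=2$, neither $\tau$ nor $\frac np\sqrt\tau$ can be replaced by a term of smaller order in Theorem \ref{thm:inv}.
\item The term $\theta$ in Theorem \ref{thm:four} is optimal, including its constant. In particular, exponential dependence on $d$ is unavoidable when $c_2>1$.
\item Theorem \ref{thm:inv} is false if boundedness is weakened to $\Sigma\leq I$.
\end{itemize}
We do not determine the best value of $C_K$.
\end{remark}

The proof of Theorem \ref{thm:inv} has two steps. We first replace the inputs by Ginibre matrices, at a cost of order $\tau$. Grouping the monomials by their last variable then exhibits $Q^\iota$ as a martingale with conditionally Gaussian increments. If its total conditional variance were deterministic, it would have exactly the law of $Z_Q$. The main point is that boundedness on the cube forces this conditional variance to be within $C^d\sqrt{\tau n/p}$ of its mean in $L^2$. This follows from an inequality for bounded Hilbert-space-valued polynomials, Lemma \ref{lem:key}.

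\subsection{Applications and earlier work}

In Section \ref{sec:app} we obtain majorization for convex test functions, and a dimension-free form of the operator norm majorization \cite[Theorem 1.4]{Hei}. We also prove a Marchenko--Pastur law for unitary-valued, mean-zero polynomials with bounded degree and vanishing influences, when all moments of the inputs are controlled.

The closest earlier result is \cite{Hei}, whose first version was joint with Vidick. We take the setting from that paper but use none of its theorems. Deya and Nourdin \cite{DN} proved an invariance principle for homogeneous sums of free variables with scalar coefficients. Brailovskaya and van Handel \cite{BvH} proved universality of moments for sums of independent random matrices, which covers the case $d=1$ of our problem; see also \cite{Tro}. Our first step adapts their trace inequality method to higher degree. Norm bounds for matrix polynomials of higher degree appear in \cite{TW,BLNvH}. The papers \cite{BC,CGvH} treat polynomials in Haar unitaries with matrix coefficients. There the coefficients act on a separate tensor factor, and the comparison is with the same polynomial in free variables.

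That a bounded scalar polynomial of low degree with small influences is nearly constant is due to Dinur, Friedgut, Kindler and O'Donnell \cite{DFKO}. Lemma \ref{lem:key} is a vector-valued extension of a dual form of the one-block decoupling proof of this fact by O'Donnell and Zhao \cite[Section 2.2]{OZ}, whose key observation is joint with Wright. The scalar statement with polynomial dependence on the degree is the Aaronson--Ambainis conjecture. A proof has recently been posted \cite{Tur}, but we do not use it. Matrix-valued polynomials with small $\tau$ can be far from constant. Our examples of this use Clifford matrices, as in Bri\"et, Regev and Saket \cite{BRS}.

\section{Definitions, background and notation}

\subsection{Matrices}

We write $\tr=\frac1n\Tr$ for square matrices of every size, and $\|\cdot\|_{\HS}$ for the unnormalized Hilbert--Schmidt norm. For a random matrix $F$, let $\|F\|_r=(\E\tr|F|^r)^{1/r}$. We use H\"older's inequality for these norms, and the Lieb--Thirring inequality \cite[Section IX.2]{Bha} in the form
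\begin{equation}\label{LT}
\Tr(BPB^*)^K\leq\Tr\big((B^*B)^KP^K\big),\qquad P\geq0.
\end{equation}
The function $\tr\psi(\cdot)$ is convex on Hermitian matrices whenever $\psi$ is convex. So for convex $\psi$,
\begin{equation}\label{jensen}
\tr\psi(\Sigma)\leq\E\tr\psi(|Q\{b_i\}|^2).
\end{equation}

\subsection{Asymptotic notation}

The letter $C$ denotes an absolute constant and $C_K$ a constant depending only on $K$. Both may change from line to line. Since $d\geq1$, factors such as $C_Kd^{2K}$ are absorbed into $C_K^d$.

\subsection{Noncommutative polynomials}

We set $A_S=0$ for $|S|>d$. When matrices are substituted, $A_S$ also denotes the padded $n\times p$ coefficient; padding changes no product $A_SA_T^*$. If $\Sigma\leq I$, then $\tau\leq1$ and $\sum_j\cI_j\leq dI$. Hence
\begin{equation}\label{infsum}
\sum_j\tr\cI_j^K\leq d\tau^{K-1},\qquad\sum_j(\tr\cI_j)^2\leq d\tau.
\end{equation}

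A \emph{row polynomial} is a sum $F=\sum_SA_SX_S$ whose coefficients consist of $L$ blocks of size $n\times p$ placed side by side, for some $L$. A $p\times p$ matrix multiplies each block from the right. We write $\Sigma_F=\sum_SA_SA_S^*$. The concatenation $(F,F')$ of two row polynomials is a row polynomial, and $|(F,F')|^2=|F|^2+|F'|^2$.

Let $\E_j$ denote conditional expectation given $X_1,\ldots,X_j$. An admissible matrix has mean zero and satisfies $\E XWX^*=\E X^*WX=p^{-1}\Tr(W)I$ for every fixed $W$. Integrating from the last variable to the first gives
\begin{equation}\label{orth}
\E X_SX_T^*=1_{S=T}\,I,\qquad\E|F|^2=\Sigma_F.
\end{equation}
If $N$ satisfies \eqref{iso} and $D_T,F_T$ are finitely many fixed $n\times p$ matrices, then direct expansion and Cauchy--Schwarz give
\begin{equation}\label{gramid}
\E\tr\Big|\sum_TD_TNF_T^*\Big|^2=\frac np\sum_{T,T'}\tr(D_TD_{T'}^*)\,\overline{\tr(F_TF_{T'}^*)}
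\leq\frac np\sum_T\tr|D_T|^2\sum_T\tr|F_T|^2.
\end{equation}
If $\Gamma$ is a square Ginibre matrix, then both $\Gamma$ and $\Gamma\Gamma^*-I$ satisfy \eqref{iso}. In particular $c_2=2$ for Ginibre inputs.

Grouping the monomials of $F$ by their last variable, we write
\begin{equation}\label{last}
F=A_\emptyset+\sum_{j=1}^mB_jX_j,\qquad B_j=\sum_{S\subseteq[j-1]}A_{S\cup\{j\}}X_S,\qquad V=\sum_{j=1}^mB_jB_j^*.
\end{equation}

\subsection{Moments of the Gaussian model}\label{sec:wick}

The next formula is a standard form of the moments of a noncentral Wishart matrix; compare \cite{KN}. For a permutation $\pi$ of $[K]$, let $\#\pi$ be its number of cycles. Let $\mathcal U(\pi)$ be the family of subsets of $[K]$ that meet each cycle of $\pi$ at most once.

\begin{lemma}\label{lem:wick}
Let $Z=A+B\Gamma$, where $A$ is a fixed $n\times p$ matrix, $B$ is a fixed matrix with $n$ rows, and $\Gamma$ is Ginibre. Put $M=AA^*$, $\Lambda=BB^*$ and $W=ZZ^*$. Let $N_l^U=M$ for $l\in U$ and $N_l^U=\Lambda$ for $l\notin U$. Then
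\begin{equation}\label{wick}
\E\prod_{l=1}^KW_{a_lb_l}=\sum_\pi p^{\#\pi-K}\sum_{U\in\mathcal U(\pi)}\prod_{l=1}^K(N_l^U)_{a_lb_{\pi(l)}}.
\end{equation}
\end{lemma}

\begin{proof}
Write $W_{a_lb_l}=\sum_{k_l}Z_{a_lk_l}\overline{Z_{b_lk_l}}$ and apply Wick's formula. Draw an arrow $l\to l'$ when the Gaussian parts of $Z_{a_lk_l}$ and $\overline{Z_{b_{l'}k_{l'}}}$ are paired. This arrow contributes $p^{-1}\Lambda_{a_lb_{l'}}\delta_{k_lk_{l'}}$. The arrows split $[K]$ into cycles and paths, where a path may be a single vertex.

Summing over the common column index of a cycle gives a factor $p$. For a path from $l'$ to $l$, the same sum acts on the two unpaired means and gives $M_{a_lb_{l'}}$. We close this path by setting $\pi(l)=l'$, and we put $l$ in $U$. This is a bijection between partial pairings and pairs $(\pi,U)$. Each cycle of $\pi$ of length $s$ carries the factor $p^{1-s}$.
\end{proof}

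Let $\zeta$ be the cycle $(1\,2\cdots K)$. Taking $b_l=a_{\zeta(l)}$ and summing, we get $\E\tr|Z|^{2K}=\Phi(M,\Lambda)$, where
\begin{equation}\label{Phi}
\Phi(M,\Lambda)=\sum_\pi w_\pi\sum_{U\in\mathcal U(\pi)}\ \prod_{\mathcal C\text{ cycle of }\zeta\pi}\tr\prod_{l\in\mathcal C}N_l^U,\qquad w_\pi=p^{\#\pi-K}n^{\#(\zeta\pi)-1}.
\end{equation}
The inner product is taken in cyclic order. We use \eqref{Phi} to define $\Phi$ for \emph{all} Hermitian $M$ and $\Lambda$.

Since $\pi$ is a product of $K-\#\pi$ transpositions, $\#(\zeta\pi)\leq1+K-\#\pi$. Thus $w_\pi\leq(n/p)^{K-\#\pi}$. As $\mu_K(n,p)=\sum_\pi w_\pi$ and $\sum_\pi x^{K-\#\pi}=\prod_{k<K}(1+kx)$, this proves \eqref{mu}. The identity permutation contributes $\tr(M+\Lambda)^K$ to \eqref{Phi}. Every other term contains at least one factor $\Lambda$ and has weight at most $n/p$. Finally,
\begin{equation}\label{semigroup}
\E\,\Phi(|A+B\Gamma|^2,\Lambda)=\Phi(|A|^2,\Lambda+BB^*).
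\end{equation}
For $\Lambda\geq0$ this holds because the covariances of independent Gaussians add. Both sides are polynomials in $\Lambda$, so it holds for all Hermitian $\Lambda$.

\begin{lemma}\label{lem:model}
We have $\E\tr|Z_Q|^{2K}\leq\mu_K(n,p)\tr\Sigma^K$.
\end{lemma}

\begin{proof}
After adding $\epsilon I$ to $\Sigma_+$ and $\Sigma$, and letting $\epsilon\to0$ at the end, we may assume that $\Sigma$ is invertible. Apply Lemma \ref{lem:wick} to $Z=\Sigma^{-1/2}Z_Q$, for which $M+\Lambda=I$. Choose a basis in which $M$ is diagonal, with entries $\alpha_a\in[0,1]$. The sum over $U$ in \eqref{wick} equals
$$\prod_l\delta_{a_lb_{\pi(l)}}\sum_{U\in\mathcal U(\pi)}\prod_{l\in U}\alpha_{a_l}\prod_{l\notin U}(1-\alpha_{a_l}).$$
The last sum lies in $[0,1]$, and it equals $1$ when $M=0$. So each entry of $\E W^K$ lies between $0$ and the corresponding entry of $\E|\Gamma|^{2K}=\mu_K(n,p)I$. Hence $\E W^K$ is diagonal and at most $\mu_K(n,p)I$. Now apply \eqref{LT} to $|Z_Q|^2=\Sigma^{1/2}W\Sigma^{1/2}$.
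\end{proof}

\subsection{Fourier coefficients of bounded polynomials}

We use Bonami's inequality \cite[Chapter 9]{OD}: a polynomial $h$ of degree at most $d$ in independent uniform signs, or in standard real Gaussians, satisfies $\|h\|_{L^4}\leq3^{d/2}\|h\|_{L^2}$. By Minkowski's inequality the same is true for coefficients in a Hilbert space. By H\"older's inequality it follows that $\|h\|_{L^2}\leq3^d\|h\|_{L^1}$.

\begin{lemma}\label{lem:key}
Let $f(x)=\sum_{|S|\leq d}f_Sx_S$ take values in a complex Hilbert space, with $\|f(x)\|\leq1$ on $\{-1,1\}^m$. Let $g_{T,\ell}$ be complex numbers, indexed by nonempty sets $T\subseteq[m]$ and finitely many $\ell$, such that $\sum_{T\ni i}\sum_\ell|g_{T,\ell}|^2\leq t$ for every $i$. Then
$$\sum_{S\subseteq[m]}\sum_\ell\Big\|\sum_{T\neq\emptyset,\ T\cap S=\emptyset}g_{T,\ell}\,f_{S\cup T}\Big\|^2\leq C^dt.$$
\end{lemma}

\begin{proof}
By multilinearity, $\|f\|\leq1$ on $[-1,1]^m$. A real polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $6^d$ on $[-3,3]$ (Chebyshev), and its derivative at $0$ is at most $d^2$ in absolute value (Markov). We apply these facts to real linear functionals of $f$. The first, along lines through the origin, gives $\|f\|\leq6^d$ on $[-3,3]^m$. The second, applied to $s\mapsto f(u+sz)$ for the real and imaginary parts of $z$ separately, gives
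\begin{equation}\label{deriv}
\Big\|\sum_iz_i\,\partial_if(u)\Big\|\leq2d^26^d\max_i|z_i|,\qquad u\in[-2,2]^m,\quad z\in\C^m.
\end{equation}
Here $\partial_i$ is the ordinary partial derivative.

We may assume that $g_{T,\ell}=0$ for $|T|>d$. Let $x=(x_i)$, $w=(w_i)$ and $\omega=(\omega_\ell)$ be independent families of uniform signs, and define
$$g_i(x,\omega)=\sum_{T\colon\max T=i}\sum_\ell g_{T,\ell}\,\omega_\ell\,x_{T\setminus\{i\}}.$$
Then $\E|g_i|^2\leq t$. So $|\E g_ih|\leq3^d\sqrt t\,\|h\|_{L^1}$ for every polynomial $h(x,\omega)$ of degree at most $d$. By the Hahn--Banach theorem there is a function $\tilde g_i(x,\omega)$ with $|\tilde g_i|\leq3^d\sqrt t$ everywhere, such that $\E\tilde g_ih=\E g_ih$ for all these $h$. By \eqref{deriv}, the function
$$\Psi(w,\omega)=\E_x\sum_i\tilde g_i(x,\omega)\,\partial_if(w+x)$$
has norm at most $2d^218^d\sqrt t$ everywhere.

We compute some Fourier coefficients of $\Psi$. We have
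$$\partial_if(w+x)=\sum_{T\ni i}x_{T\setminus\{i\}}\sum_{S\cap T=\emptyset}f_{S\cup T}\,w_S.$$
So $\omega_\ell\,\partial_if(w+x)$ has degree at most $d$ in $(x,\omega)$, and we may replace $\tilde g_i$ by $g_i$ when computing $\E_\omega\,\omega_\ell\Psi$. The coefficient of $w_S\,\omega_\ell$ in $\Psi$ is therefore $\sum_{T\neq\emptyset,\,T\cap S=\emptyset}g_{T,\ell}f_{S\cup T}$. Bessel's inequality finishes the proof.
\end{proof}

Let $\cT_j$ be the family of nonempty subsets of $\{j+1,\ldots,m\}$. For $T,T'\in\cT_j$, define
$$\alpha_j(T,T')=\sum_{S\subseteq[j-1]}\tr\big(A_{S\cup\{j\}\cup T}A_{S\cup\{j\}\cup T'}^*\big),\qquad
\beta_j(T,T')=\sum_{S\subseteq[j-1]}\tr\big(A_{S\cup T}A_{S\cup T'}^*\big).$$

\begin{cor}\label{cor:gram}
If $Q$ is bounded and of degree at most $d$, then
$$\|\Sigma_+\|^2\leq C^dn\tau,\qquad0\leq\sum_j\sum_{T,T'\in\cT_j}\alpha_j(T,T')\overline{\beta_j(T,T')}\leq C^d\tau.$$
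\end{cor}

\begin{proof}
Let $v\in\C^n$ be a unit vector. Apply Lemma \ref{lem:key} to $f=v^*Q$, with $g_{T,\ell}=\overline{(v^*A_T)_\ell}$ and $t=\tau$. The term $S=\emptyset$ gives $\|\sum_{T\neq\emptyset}A_T^*vv^*A_T\|_{\HS}^2\leq C^d\tau$. This $n\times n$ matrix has trace $v^*\Sigma_+v$, so $(v^*\Sigma_+v)^2\leq C^dn\tau$.

For the second claim take $f=Q$, with values in $M_n(\C)$ under the inner product $\langle A,B\rangle=\tr(AB^*)$. Let $(e_\nu)$ be an orthonormal basis. For $\ell=(j,S',\nu)$ with $S'\subseteq[j-1]$, set
$$g_{T,\ell}=1_{T\in\cT_j}\,\overline{\langle A_{S'\cup\{j\}\cup T},e_\nu\rangle}.$$
A set of size at most $d$ can be written as $S'\cup\{j\}\cup T$ in this way at most $d$ times. Hence $\sum_{T\ni i}\sum_\ell|g_{T,\ell}|^2\leq d\tr\cI_i\leq d\tau$. In the conclusion of Lemma \ref{lem:key}, keep only the pairs $(S,\ell)$ with $S\subseteq[j-1]$. For these pairs every $T\in\cT_j$ is disjoint from $S$. Expanding the squares, their total is $\sum_j\sum_{T,T'}\overline{\alpha_j(T,T')}\beta_j(T,T')$. This number is real, so it equals the sum in the statement.
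\end{proof}

\section{Majorization principle}

\subsection{Hypercontractive inequalities}

We use the noncommutative Burkholder inequality of Junge and Xu \cite{JX}. For martingale differences $\Delta_j$ that are random matrices in $L^{2K}$, it states that
$$\Big\|\sum_j\Delta_j\Big\|_{2K}\leq C_K\max\Big\{\Big\|\sum_j\E_{j-1}\Delta_j\Delta_j^*\Big\|_K^{1/2},\ \Big\|\sum_j\E_{j-1}\Delta_j^*\Delta_j\Big\|_K^{1/2},\ \Big(\sum_j\|\Delta_j\|_{2K}^{2K}\Big)^{1/2K}\Big\}.$$
Rectangular matrices are covered by padding with zeros, and the normalization of the trace is immaterial. The next lemma is a dimension-free counterpart of \cite[Theorem 3.1]{Hei}.

\begin{lemma}[\textbf{Dimension-Free Hypercontractivity}]\label{lem:hyper}
If $F$ is a row polynomial of degree at most $d$ in independent admissible inputs, and $p\geq n$, then $\E\tr|F|^{2K}\leq(C_Kc_K)^d\tr\Sigma_F^K$.
\end{lemma}

\begin{proof}
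We apply the Burkholder inequality to $\Delta_j=B_jX_j$ from \eqref{last}. The first conditional square function is $V$. The second is a block matrix with blocks $p^{-1}P_{\ell\ell'}I_p$, where $P_{\ell\ell'}=\sum_j\Tr(B_{j,\ell}^*B_{j,\ell'})$ and $B_{j,\ell}$ are the blocks of $B_j$. We have $P\geq0$ and $\Tr P=\Tr V$. So the $K^{th}$ power of the second square function has normalized trace at most
$$n^{-1}p^{1-K}(\Tr V)^K=(n/p)^{K-1}(\tr V)^K\leq\tr V^K.$$
By \eqref{LT}, $\E_{j-1}\tr|\Delta_j|^{2K}\leq c_K\tr(B_j^*B_j)^K$. Pinching the block matrix $(B_i^*B_j)_{i,j}$ to its diagonal gives $\sum_j\tr(B_j^*B_j)^K\leq\tr V^K$.

Let $\tilde F=(A_\emptyset,B_1,\ldots,B_m)$. Then $|\tilde F|^2=A_\emptyset A_\emptyset^*+V$, and the estimates above give $\|F\|_{2K}\leq(1+C_Kc_K^{1/2K})\|\tilde F\|_{2K}$. The row polynomial $\tilde F$ has degree at most $d-1$, and $\Sigma_{\tilde F}=\Sigma_F$. Iterate down to degree zero.
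\end{proof}

For Ginibre inputs we need a constant that tends to $1$ as $p$ grows. When $p=1$, inequality \eqref{ghyper} is a case of Janson's holomorphic hypercontractivity \cite{Jan}.

\begin{lemma}[\textbf{Gaussian Hypercontractivity}]\label{lem:gauss}
Let $F,F'$ be row polynomials of the same size and of degree at most $d$, in independent Ginibre inputs, with $p\geq n$. For all positive integers $k$ and $q$,
\begin{align}
\E\|F\|_{\HS}^{2k}&\leq\big(1+(k-1)/p\big)^{kd}\big(\E\|F\|_{\HS}^2\big)^k,\label{ghyper}\\
\operatorname{Var}\big(\tr(FF'^*)\big)&\leq4^{d+1}p^{-1}\|F\|_2^2\|F'\|_2^2,\label{gvar}\\
\big(\E\|F\|^{2q}\big)^{1/q}&\leq100(1+q)^d\|\Sigma_F\|.\label{gop}
\end{align}
\end{lemma}

\begin{proof}
Let $\lambda=1+(k-1)/p$, and let $F_0,F_1$ be fixed. The Gaussian vector $g=F_1\Gamma$ satisfies $\E\|g\|_{\HS}^2=\|F_1\|_{\HS}^2$. For the Hilbert--Schmidt inner product and any fixed $z$,
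$$\E|\langle g,z\rangle|^2=p^{-1}\Big\|\sum_\ell z_\ell^*F_{1,\ell}\Big\|_{\HS}^2\leq p^{-1}\|z\|_{\HS}^2\|F_1\|_{\HS}^2.$$
Put $z_t=F_0+\sqrt t\,g$ and $u(t)=\E\|z_t\|_{\HS}^{2k}$. The heat equation and these two facts give
$$u'(t)\leq\Big(k+\frac{k(k-1)}p\Big)\|F_1\|_{\HS}^2\,\E\|z_t\|_{\HS}^{2k-2}\leq k\lambda\|F_1\|_{\HS}^2\,u(t)^{1-1/k}.$$
Hence $\E\|F_0+F_1\Gamma\|_{\HS}^{2k}\leq\|(F_0,\sqrt\lambda F_1)\|_{\HS}^{2k}$. Applying this to the last variable and inducting on $m$, we obtain $\E\|F\|_{\HS}^{2k}\leq(\sum_S\lambda^{|S|}\|A_S\|_{\HS}^2)^k$. This proves \eqref{ghyper}.

Taking $k=2$ gives $\operatorname{Var}(\tr|F|^2)\leq4^dp^{-1}\|F\|_2^4$. For \eqref{gvar}, normalize $\|F\|_2=\|F'\|_2=1$. Then use the identities $\tr(FF'^*)=\frac14\sum_{\omega^4=1}\omega\tr|F+\omega F'|^2$ and $\sum_{\omega^4=1}\|F+\omega F'\|_2^2=8$, together with the triangle inequality for standard deviations.

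The unit sphere of $\C^n$ has a $\frac12$-net with at most $25^n$ points, and $\|F\|\leq2\max_v\|v^*F\|_{\HS}$ over this net. Apply \eqref{ghyper} to each $v^*F$, with $k=qp\geq n$. We get $\E\|F\|^{2k}\leq4^k25^n(1+q)^{kd}\|\Sigma_F\|^k$. Since $q\leq k$, this implies \eqref{gop}.
\end{proof}

\subsection{Fourth moment majorization}

\begin{proof}[Proof of Theorem \ref{thm:four}]
Write $c=c_2$. Let $F=F_0+F_1X$, where $F_0,F_1$ are fixed rows of blocks and $X$ is admissible. Put $x_s=\tr|F_s|^2$ and $\Theta=XX^*-I$, so that $\E\Theta=0$ and $\E\Theta^2\leq(c-1)I$. Then
\begin{equation}\label{expand}
|F|^2=(|F_0|^2+|F_1|^2)+F_1\Theta F_1^*+F_1XF_0^*+F_0X^*F_1^*.
\end{equation}
Because $\E\Theta=0$ and $X$ has the same law as $\sqrt{-1}X$, entries of different terms among these four are orthogonal in $L^2$.

With $P=F_1^*F_1$, we have $\tr(P\Theta P\Theta)\leq\tr(P^2\Theta^2)$. Together with \eqref{gramid}, this gives
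\begin{equation}\label{step1}
\E\tr|F|^4\leq\tr|(F_0,F_1)|^4+(c-1)\tr|F_1|^4+\frac{2n}p\,x_0x_1.
\end{equation}
Next, $(\tr P\Theta)^2\leq\tr P\cdot\tr(P\Theta^2)$ gives $\E(\tr F_1\Theta F_1^*)^2\leq(c-1)x_1^2$. Also, \eqref{iso} gives $\E|\tr F_1XF_0^*|^2\leq x_0x_1/p$. Let $F'=F_0'+F_1'X$ be a second such matrix. By orthogonality, Cauchy--Schwarz and $2\sqrt{x_0x_1x_0'x_1'}\leq x_0x_1'+x_1x_0'$,
\begin{equation}\label{step2}
\E\big[\tr|F|^2\tr|F'|^2\big]\leq x_0x_0'+\Big(1+\frac1p\Big)(x_0x_1'+x_1x_0')+c\,x_1x_1'.
\end{equation}

Now let $F,F'$ be row polynomials, with $a_S=A_SA_S^*$ and $a_S'=A_S'A_S'^*$. Define
$$k_0(S,T)=c^{|S\cap T|},\qquad k(S,T)=k_0(S,T)(1+1/p)^{|S\triangle T|}.$$
We claim that
\begin{align}
\E\big[\tr|F|^2\tr|F'|^2\big]&\leq\sum_{S,T}k(S,T)\tr a_S\tr a_T',\label{ind1}\\
\E\tr|F|^4&\leq\sum_{S,T}k_0(S,T)\tr(a_Sa_T)+n\sum_{S,T}(k-k_0)(S,T)\tr a_S\tr a_T.\label{ind2}
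\end{align}
Both are equalities when $m=0$. Inequality \eqref{ind1} follows by induction on $m$, applying \eqref{step2} to $X_m$.

For \eqref{ind2}, write $F=F_0+F_1X_m$ and apply \eqref{step1} conditionally. Then apply the inductive hypothesis to $(F_0,F_1)$ and to $F_1$, and apply \eqref{ind1} to the last term. Fix $S,T\subseteq[m-1]$, and let $s,t\in\{0,1\}$ record whether $m$ is added to $S$ and to $T$. The resulting coefficient in the first sum is $k_0c^{st}$. In the second sum it is
$$(k-k_0)c^{st}+p^{-1}k\,1_{s\neq t}=k\,c^{st}(1+1/p)^{|s-t|}-k_0c^{st}.$$
These are the coefficients required by \eqref{ind2}.

Take $F=Q^\iota\{X_i\}$. By convexity, $k_0(S,T)\leq1+\frac{c^d-1}d|S\cap T|$. Since $\tr(a_Sa_T)\geq0$, \eqref{infsum} gives
$$\sum_{S,T}k_0(S,T)\tr(a_Sa_T)\leq\tr\Sigma^2+\frac{c^d-1}d\sum_j\tr\cI_j^2\leq\tr\Sigma^2+\theta.$$
In the same way, $\sum_{S,T}k_0(S,T)\tr a_S\tr a_T\leq1+\theta$. Finally, $k-k_0\leq((1+1/p)^{2d}-1)k_0$. So $\E\tr|F|^4\leq\tr\Sigma^2+\delta$, and both conclusions follow from \eqref{orth} and \eqref{jensen}.
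\end{proof}

\subsection{Replacement by Gaussian inputs}

The following is a variant of the trace inequality in \cite[Section 5]{BvH}. We give a proof in the form that we need.

\begin{lemma}\label{lem:trace}
Let $r>2$. Let $y$ and $z_j^{(l)}$, for $j\in[m]$ and $l\in[k]$, be Hermitian random matrices, where $k\geq2$. Assume that $\|y\|_r\leq1$ and that, for each $l$,
$$\Big\|\sum_j(z_j^{(l)})^2\Big\|_{r/2}\leq1,\qquad\sum_j\|z_j^{(l)}\|_r^r\leq\tau^{r/2-1}.$$
If $a_1,\ldots,a_k$ are nonnegative integers with $k+\sum_la_l=r$, then
$$\sum_j\big|\E\tr\big(z_j^{(1)}y^{a_1}\cdots z_j^{(k)}y^{a_k}\big)\big|\leq\tau^{k/2-1}.$$
\end{lemma}

\begin{proof}
Let $w=|y|$, and let $(z_j)$ be one of the $k$ families. For $s,t\geq0$ with $s+t\leq r/2-1$, put $u=r/(1+s+t)$. We claim that
\begin{equation}\label{interp}
\Big(\sum_j\|w^sz_jw^t\|_u^u\Big)^{1/u}\leq\tau^{1/2-1/u}.
\end{equation}
If $s+t=0$, this is a hypothesis. If $s+t=r/2-1$, then $u=2$. In an eigenbasis of $w$, the weighted arithmetic-geometric mean inequality gives $\tr(w^{2s}z_jw^{2t}z_j)\leq\tr(w^{r-2}z_j^2)$. Summing over $j$ and applying H\"older's inequality proves \eqref{interp} in this case.

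In general, let $\vartheta=(s+t)/(r/2-1)$, so that $1/u=(1-\vartheta)/r+\vartheta/2$. Apply the three lines theorem for Schatten norms to $\xi\mapsto w^{\xi s/\vartheta}z_jw^{\xi t/\vartheta}$. (Replace $w$ by $w+\epsilon I$ and let $\epsilon\to0$ if $w$ is singular.) After H\"older's inequality in the expectation, this gives
$$\|w^sz_jw^t\|_u\leq\|z_j\|_r^{1-\vartheta}\,\|w^{s/\vartheta}z_jw^{t/\vartheta}\|_2^\vartheta.$$
H\"older's inequality in $j$ now deduces \eqref{interp} from the two endpoint cases.

Write $y^{a_l}=w^{a_l/2}v_lw^{a_l/2}$ with $v_l$ unitary, and put $a_0=a_k$. We group $z_j^{(l)}$ with $w^{a_{l-1}/2}$ on its left and $w^{a_l/2}$ on its right. Since $k\geq2$, we have $(a_{l-1}+a_l)/2\leq r/2-1$. The corresponding exponents satisfy $\sum_l1/u_l=1$. H\"older's inequality and \eqref{interp} give the bound $\prod_l\tau^{1/2-1/u_l}=\tau^{k/2-1}$.
\end{proof}

\begin{prop}\label{prop:univ}
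Let $Q$ have degree at most $d$ and satisfy $\Sigma\leq I$, and let $p\geq n$. Let $\Gamma_1,\ldots,\Gamma_m$ be independent $p\times p$ Ginibre matrices. Then
$$\Big|\E\tr|Q^\iota\{X_i\}|^{2K}-\E\tr|Q^\iota\{\Gamma_i\}|^{2K}\Big|\leq(C_Kc_K)^d\,\tau.$$
\end{prop}

\begin{proof}
For $t\in[0,1]$, let $W_j$ have the law of $X_j$ with probability $t$, and the law of $\Gamma_j$ with probability $1-t$. Take all $3m$ matrices $X_j,\Gamma_j,W_j$ to be independent. They are all admissible, and by \eqref{mu} they share the moment bound $K!\,c_K$.

Let $Y=Q^\iota\{W_i\}$ and $Z_j=\sum_{S\ni j}A_SW_S$. Let $U_j$ and $U_j'$ be obtained from $Z_j$ by substituting $X_j$ and $\Gamma_j$, respectively, for $W_j$. The function $h(t)=\E\tr|Y|^{2K}$ is a polynomial in $t$, and
\begin{equation}\label{hprime}
h'(t)=\sum_j\Big(\E\tr|Y-Z_j+U_j|^{2K}-\E\tr|Y-Z_j+U_j'|^{2K}\Big).
\end{equation}

By Lemma \ref{lem:hyper}, there is a number $\beta$ with $\beta^{2K}=(C_Kc_K)^d$ such that $\|F\|_{2K}^{2K}\leq\beta^{2K}\tr\Sigma_F^K$ for all polynomials $F$ of degree at most $d$ in these inputs. Fix signs $\epsilon_j$. The polynomial $F=\sum_j\epsilon_jZ_j$ has coefficients $(\sum_{j\in S}\epsilon_j)A_S$, so $\Sigma_F\leq d^2I$. The sum $F=\sum_j\epsilon_jU_j$ is an ordered multilinear polynomial in $W_1,X_1,W_2,X_2,\ldots$, with one monomial for each pair $j\in S$. So $\Sigma_F\leq dI$ in this case. The same holds for $U_j'$. By \eqref{infsum},
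$$\max_\epsilon\Big\|\sum_j\epsilon_jZ_j\Big\|_{2K}\leq d\beta,\qquad\sum_j\|Z_j\|_{2K}^{2K}\leq d\beta^{2K}\tau^{K-1},$$
and the same bounds hold for $U_j$ and $U_j'$.

Let $y=\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$, so that $\tr y^{2K}=2\tr|Y|^{2K}$. Define $z_j,u_j,u_j'$ in the same way. Averaging over random signs gives $\sum_jz_j^2=\E_\epsilon(\sum_j\epsilon_jz_j)^2$. Hence $\|\sum_jz_j^2\|_K\leq(2d\beta)^2$, and likewise for $u_j$ and $u_j'$. After division by $2d\beta$, the matrix $y$ and the three families satisfy the hypotheses of Lemma \ref{lem:trace} with $r=2K$.

Expand $(y-z_j+u_j)^{2K}$ into words in $y-z_j$ and $u_j$, and do the same for $u_j'$. The matrix $y-z_j$ does not depend on $X_j$ or $\Gamma_j$, while $u_j$ and $u_j'$ are real-linear in them. Admissibility determines all mixed moments of order at most three of the entries of a matrix and their conjugates. So the words containing at most three letters $u_j$ or $u_j'$ cancel in \eqref{hprime}.

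In the remaining words we also expand $y-z_j$. We obtain at most $2\cdot3^{2K}$ words, each with $k\geq4$ letters from the three families. By Lemma \ref{lem:trace} and $\tau\leq1$, the sum of each word over $j$ contributes at most $(2d\beta)^{2K}\tau$. Integrating over $t$ completes the proof.
\end{proof}

\subsection{Concentration of the conditional variance}

We now use boundedness on the cube. Let $B_j$ and $V$ be as in \eqref{last}, for $F=Q^\iota\{\Gamma_i\}$. By \eqref{orth}, $\E V=\Sigma_+$.

\begin{prop}\label{prop:V}
If $Q$ is bounded and of degree at most $d$, and $p\geq n$, then
$$\|V-\Sigma_+\|_2^2\leq C^d\,\frac np\,\tau.$$
\end{prop}

\begin{proof}
Fix $j$. For $T\in\cT_j$, define
$$D_T=\sum_{S\subseteq[j-1]}A_{S\cup\{j\}\cup T}\Gamma_S,\qquad F_T=\sum_{S\subseteq[j-1]}A_{S\cup T}\Gamma_S.$$
By \eqref{orth}, we have $\E\tr(D_TD_{T'}^*)=\alpha_j(T,T')$ and $\E\tr(F_TF_{T'}^*)=\beta_j(T,T')$. Also,
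\begin{equation}\label{mass}
\sum_T\|D_T\|_2^2\leq\tr\cI_j,\qquad\sum_T\|F_T\|_2^2\leq\tr\Sigma_+.
\end{equation}
For $i\leq j$, the matrix $B_i$ depends only on $\Gamma_1,\ldots,\Gamma_{j-1}$. For $i>j$,
$$B_i=\sum_{T\in\cT_j\colon\max T=i}(F_T+D_T\Gamma_j)\Gamma_{T\setminus\{i\}}.$$
So $\E_jV=\sum_{i\leq j}|B_i|^2+\sum_{T\in\cT_j}|F_T+D_T\Gamma_j|^2$. The martingale difference $\Delta_j=\E_jV-\E_{j-1}V$ is therefore
$$\Delta_j=\sum_TD_T(\Gamma_j\Gamma_j^*-I)D_T^*+\sum_TD_T\Gamma_jF_T^*+\sum_TF_T\Gamma_j^*D_T^*.$$
These three terms are orthogonal, as in \eqref{expand}. Applying \eqref{gramid} conditionally gives
$$\|\Delta_j\|_2^2\leq\frac np\,\E\Big(\sum_T\tr|D_T|^2\Big)^2+\frac{2n}p\sum_{T,T'}\E\Big[\tr(D_TD_{T'}^*)\,\overline{\tr(F_TF_{T'}^*)}\Big].$$
By \eqref{ghyper} for the row polynomial $(D_T)_T$, the first expectation is at most $4^d(\tr\cI_j)^2$.

Each expectation in the second term equals $\alpha_j(T,T')\overline{\beta_j(T,T')}$ plus a covariance. By \eqref{gvar}, this covariance has absolute value at most $4^{d+1}p^{-1}\|D_T\|_2\|D_{T'}\|_2\|F_T\|_2\|F_{T'}\|_2$. By Cauchy--Schwarz and \eqref{mass}, the covariances sum to at most $4^{d+1}p^{-1}\tr\cI_j\tr\Sigma_+$ in absolute value.

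Now sum over $j$, using \eqref{infsum} and $\sum_j\tr\cI_j\leq d\tr\Sigma_+$. We obtain
$$\|V-\Sigma_+\|_2^2\leq\frac np\Big(4^dd\tau+2\sum_j\sum_{T,T'\in\cT_j}\alpha_j(T,T')\overline{\beta_j(T,T')}+\frac{2\cdot4^{d+1}d}p(\tr\Sigma_+)^2\Big).$$
By Corollary \ref{cor:gram} and $n\leq p$, each term in the parentheses is at most $C^d\tau$.
\end{proof}

\subsection{Invariance and moment majorization}

Completing a martingale by a Gaussian that carries its unused variance is a familiar device in martingale central limit theorems \cite{Bol}. Here the unused variance need not be positive semidefinite. This causes no difficulty, because $\Phi$ is a polynomial.

\begin{proof}[Proof of Theorem \ref{thm:inv}]
By Proposition \ref{prop:univ}, it suffices to treat Ginibre inputs. Define
$$Y_j=A_\emptyset+\sum_{i\leq j}B_i\Gamma_i,\qquad\Lambda_j=\Sigma_+-\sum_{i\leq j}B_iB_i^*.$$
Put $M=|Y_m|^2=|Q^\iota\{\Gamma_i\}|^2$ and $R=\Lambda_m=\Sigma_+-V$. Both $B_j$ and $\Lambda_j$ depend only on $\Gamma_1,\ldots,\Gamma_{j-1}$. By \eqref{semigroup}, the sequence $\Phi(|Y_j|^2,\Lambda_j)$ is a martingale. Hence
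\begin{equation}\label{exact}
\E\,\Phi(M,R)=\Phi(A_\emptyset A_\emptyset^*,\Sigma_+)=\E\tr|Z_Q|^{2K}.
\end{equation}

It remains to compare $\Phi(M,R)$ with $\tr M^K$. Let $\kappa=1+\|M\|+\|R\|$, and write $\eta(N)=(\tr N^2)^{1/2}$ for Hermitian $N$. Every term of \eqref{Phi} other than those of the identity permutation contains a factor $R$ and has weight at most $n/p$. So
$$\big|\Phi(M,R)-\tr(M+R)^K\big|\leq C_K\frac np\,\kappa^{K-1}\eta(R).$$
Expanding the power and applying Cauchy--Schwarz gives
$$\big|\tr(M+R)^K-\tr M^K-K\tr(RM^{K-1})\big|\leq C_K\kappa^{K-2}\eta(R)^2.$$
Since $\|\Sigma\|\leq1$, a telescoping sum gives
$$\big|\tr(RM^{K-1})-\tr(R\Sigma^{K-1})\big|\leq K\kappa^{K-2}\eta(R)\,\eta(M-\Sigma).$$
The term $\tr(R\Sigma^{K-1})$ has mean zero. Combining these estimates with \eqref{exact},
$$\Big|\E\tr M^K-\E\tr|Z_Q|^{2K}\Big|\leq C_K\,\E\Big[\kappa^{K-1}\eta(R)\Big(\frac np+\eta(R)+\eta(M-\Sigma)\Big)\Big].$$

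We apply H\"older's inequality with exponents $2,4,4$. By \eqref{gop} for the row polynomials $Y_m$ and $(B_1,\ldots,B_m)$, we have $\E\kappa^{2K-2}\leq C_K^d$. The matrices $R$ and $M-\Sigma$ are polynomials of degree at most $2d$ in real Gaussians. By Bonami's inequality, the $L^4$ norms of $\eta(R)$ and $\eta(M-\Sigma)$ are at most $3^d\|R\|_2$ and $3^d\|M-\Sigma\|_2$. Proposition \ref{prop:V} gives $\|R\|_2^2\leq C^d\tau n/p$. Theorem \ref{thm:four}, with $c_2=2$, gives $\|M-\Sigma\|_2^2\leq C^d(\tau+n/p)$. The error is thus at most
$$C_K^d\sqrt{\frac{n\tau}p}\,\Big(\sqrt\tau+\sqrt{\frac np}\Big)\leq C_K^d\Big(\tau+\frac np\sqrt\tau\Big).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:maj}]
Combine Theorem \ref{thm:inv}, Lemma \ref{lem:model} and \eqref{jensen}.
\end{proof}

\section{Optimality}\label{sec:opt}

If $2^N$ divides $n$, there are pairwise anticommuting Hermitian unitaries $\gamma_1,\ldots,\gamma_N\in M_n(\C)$. The polynomial
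$$U_N=N^{-1/2}\sum_{k=1}^N\gamma_kX_k$$
is then unitary at every point of the cube. It has $\Sigma=\Sigma_+=I$ and $\tau=1/N$. In each example, $n$ is taken divisible by a large enough power of $2$, and $p\geq n$ is arbitrary.

\begin{example}[\textbf{The factor $\mu_K$}]
With Ginibre inputs, $U_N^\iota$ is an $n\times p$ Ginibre matrix. Hence
$$\E\tr|U_N^\iota\{\Gamma_i\}|^{2K}=\mu_K(n,p)\,\E\tr|U_N\{b_i\}|^{2K}.$$
By Proposition \ref{prop:univ}, the same holds for any admissible inputs, up to an error $C_Kc_K/N$.
\end{example}

\begin{example}[\textbf{The term $\tau$}]
Let $S_1,\ldots,S_N$ be disjoint sets of size $d$, and let $Q=N^{-1/2}\sum_k\gamma_kX_{S_k}$. This polynomial is unitary on the cube, and $\tau=1/N$. Let $X_j=\xi_jH_j$, where the $H_j$ are independent Haar unitaries and the $\xi_j$ are i.i.d.\ symmetric real variables, independent of the $H_j$, with $\E\xi_j^2=1$ and $\E\xi_j^4=c_2$. Jensen's inequality, conditionally on the $\xi_j$, gives
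$$\E\tr|Q^\iota\{X_i\}|^4\geq\E\Big(\frac1N\sum_k\prod_{j\in S_k}\xi_j^2\Big)^2=1+(c_2^d-1)\tau.$$
The Boolean fourth moment is $1$, and that of $Z_Q$ is $1+n/p$. Letting $p\to\infty$ shows that $\theta$ is optimal in Theorem \ref{thm:four}. It also shows that a term of order $(c_2^d-1)\tau$ is needed in Theorems \ref{thm:inv} and \ref{thm:maj}.
\end{example}

For the next two examples we use the following consequence of Wick's formula. If $\Gamma$ is an $n\times p$ Ginibre matrix and $W$ is a fixed $p\times p$ Hermitian matrix, then
\begin{equation}\label{compound}
\E\tr(\Gamma W\Gamma^*)^2=(p^{-1}\Tr W)^2+\frac np\cdot p^{-1}\Tr W^2.
\end{equation}
We write $\Gamma'$ for a $p\times p$ Ginibre matrix independent of $\Gamma$.

\begin{example}[\textbf{The term $\frac np\sqrt\tau$}]
Let
$$Q=\frac12\,U_{N^2}(X_1,\ldots,X_{N^2})\Big(1+\frac1N\sum_{i=1}^NX_{N^2+i}\Big).$$
Then $Q$ is bounded and of degree $2$, and $\tau\leq N^{-2}$. With $s=1+1/N$, we have $\Sigma=\Sigma_+=\frac s4I$. So $\E\tr|Z_Q|^4=\frac{s^2}{16}(1+\frac np)$.

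With Ginibre inputs, $Q^\iota$ has the law of $\frac12\Gamma(I+N^{-1/2}\Gamma')$. Let $W=|I+N^{-1/2}\Gamma'|^2$. Then $\E p^{-1}\Tr W=s$, and \eqref{Phi} gives $\E p^{-1}\Tr W^2=s^2+2/N+1/N^2$. By \eqref{compound},
$$\E\tr|Q^\iota\{\Gamma_i\}|^4-\E\tr|Z_Q|^4\geq\frac1{16}\cdot\frac np\cdot\frac2N\geq\frac18\cdot\frac np\sqrt\tau.$$
\end{example}

\begin{example}[\textbf{Boundedness is needed}]
Let $Q=N^{-1}(X_1+\cdots+X_N)(X_{N+1}+\cdots+X_{2N})$, with coefficients that are multiples of $I$. Then $\Sigma=\Sigma_+=I$ and $\tau=1/N$. With Ginibre inputs, $Q^\iota$ has the law of $\Gamma\Gamma'$. By \eqref{compound}, its fourth moment is at least $1+2n/p$ for every $N$, while that of $Z_Q$ is $1+n/p$.
\end{example}

\section{Test functions and singular values}\label{sec:app}

\begin{cor}[\textbf{Majorization for Convex Test Functions}]
Assume the hypotheses of Theorem \ref{thm:four}, and let $\psi\in C^2[0,\infty)$ satisfy $0\leq\psi''\leq a$. Then
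\begin{gather*}
\E\tr\psi(|Q^\iota\{X_i\}|^2)\leq\E\tr\psi(|Q\{b_i\}|^2)+a\delta/2,\\
\E\tr\big(\max(0,|Q^\iota\{X_i\}|-1)\big)^2\leq\delta/4.
\end{gather*}
\end{cor}

\begin{proof}
For $x\geq0$ and $0\leq y\leq1$, we have
$$\psi(x)\leq\psi(y)+\psi'(y)(x-y)+\tfrac a2(x-y)^2,\qquad\max(0,\sqrt x-1)^2\leq\tfrac14(x-y)^2.$$
Let $(x_k,u_k)$ and $(y_l,v_l)$ be the eigenvalues and orthonormal eigenvectors of $M=|Q^\iota\{X_i\}|^2$ and of $\Sigma$. Sum each inequality at $(x_k,y_l)$ with weights $n^{-1}|\langle u_k,v_l\rangle|^2$, and take expectations. The linear term becomes $\E\tr(\psi'(\Sigma)(M-\Sigma))=0$. The quadratic term becomes $\E\tr(M-\Sigma)^2\leq\delta$. Finish with \eqref{jensen}.
\end{proof}

\begin{remark}
Monotonicity of $\psi$ cannot replace convexity. Take $n=1$, $Q=m^{-1/2}\sum_iX_i$ and $\psi(t)=1-e^{-t}$. Let $p\to\infty$ and then $m\to\infty$, with $c_2$ fixed. By Theorem \ref{thm:four}, the matrix side tends to $1-e^{-1}$. By the central limit theorem, the Boolean side tends to the smaller number $1-3^{-1/2}$. Thus \cite[Theorem 3.5]{Hei}, which is stated for increasing test functions, needs an additional hypothesis such as convexity.
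\end{remark}

\begin{cor}[\textbf{A Marchenko--Pastur Law}]
Consider a sequence of polynomials $Q$ of uniformly bounded degree, each unitary at every point of the cube and with $A_\emptyset=0$. Suppose that $\tau\to0$, $p\geq n$ and $n/p\to\lambda\in(0,1]$. Suppose that the inputs are independent and admissible, and that $c_K$ stays bounded along the sequence for each $K$. Then the expected empirical eigenvalue distribution of $|Q^\iota\{X_i\}|^2$ converges weakly to the Marchenko--Pastur law with mean $1$ and ratio $\lambda$.
\end{cor}

\begin{proof}
We have $\Sigma_+=I$, so $Z_Q=\Gamma$, and Corollary \ref{cor:gram} forces $n\to\infty$. By Theorem \ref{thm:inv}, the $K^{th}$ moment of the distribution is $\mu_K(n,p)+o(1)$. The Wishart moments $\mu_K(n,p)$ converge to those of the Marchenko--Pastur law. That law has compact support, so it is determined by its moments.
\end{proof}

\end{document}
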